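# Fitting an Optimal or Stabilizing Linear Policy to Expert Demonstrations Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the complexity of recovering a linear quadratic expert from state–action pairs, a problem known as policy fitting with a Kalman constraint. We prove that it is NP-hard for a known, stable, single-input plant and noiseless data. For every fixed $\varepsilon>0$, even when an optimal policy reproduces the data exactly, it is NP-hard to find any stabilizing linear policy whose loss is at most $1-\varepsilon$ times the loss of applying no control. The norms of the plant, the data, the expert gain and the expert cost are bounded independently of the dimension. Next, we show that exact fitting is hard on every efficiently computable family of controllable single-input plants, in discrete and in continuous time. Finally, we consider noisy Gaussian demonstrations in dimension $n$ whose covariance has least eigenvalue $\mu$. Here $O(n)$ samples suffice statistically, but polynomial-time learners need $\Omega(1/\mu)$ samples unless NP = RP. A convex algorithm matches this dependence on $\mu$.

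## I. Introduction

A learner that observes a linear controller can estimate its gain by least squares. With few or poorly spread demonstrations, the estimate may fit the data and still destabilize the plant. A natural remedy is to require that the learned policy be optimal for some quadratic cost, since optimal policies are stabilizing. The learner must then find a cost that explains the data.

Inverse optimal control (IOC) solves this problem when the whole gain is known. Kalman [1] characterized optimal single-input gains by a frequency inequality, and a cost can be recovered from linear matrix inequalities [2], [3]. Inverse reinforcement learning (IRL) [4] starts from behavior data instead. For linear systems, the method of [5] assumes a full-rank condition on the data, and the convex method of [6] starts from an estimate of the expert gain.

Palan et al. [7] formulated the problem for arbitrary state–action pairs. They minimize the fitting loss subject to the *Kalman constraint* that the gain be optimal for some quadratic cost, and they treat this nonconvex program by a heuristic. Havens and Hu [8] replace optimality by stability or robustness constraints and also use local methods. To our knowledge, it has remained open whether these programs can be solved or approximated in polynomial time.

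The closest classical lower bound is due to Blondel and Tsitsiklis [9], who prove that stabilization is NP-hard when the entries of a multi-input gain are confined to given intervals. Optimizing a state feedback for a time-varying plant is also NP-hard [10]. Policy fitting has a time-invariant plant, imposes no bounds on the gain, and promises an optimal expert. For one input and one linear constraint, the associated root placement problem even has an explicit solution [11].

This paper settles the question. Theorem 3 shows that data from an optimal expert are NP-hard to distinguish from data on which no stabilizing gain appreciably improves on the zero gain. This covers the Kalman constraint, the stability constraint, and every constraint between them. The main step is a plant on which stability and two blocks of the gain bound all the remaining blocks. Theorems 4 and 5 then show that excitation of all state directions is needed for computational reasons, although it is not needed statistically. A gap of this kind is known for sparse regression [12].

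**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm. For a polynomial, $\|\cdot\|_1$ is the sum of the moduli of its coefficients. A polynomial is Schur if its roots lie in the open unit disc, and Hurwitz if they have negative real parts. A matrix is Schur if its characteristic polynomial is. Constants in $O(\cdot)$ may depend on the fixed number $\varepsilon$, but not on the instance. Absolute constants depend on neither.

## II. Policy Fitting Problem Formulation

### A. Expert optimal control

Consider a controllable plant
$$x^+=Ax+bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R. \tag{1}$$
A gain is a row vector $K$, applied as $u=-Kx$. It is *stabilizing* if $A-bK$ is Schur.

The expert minimizes $\sum_{t\ge0}(x_t^\top Qx_t+u_t^2)$ for some $Q\succ0$. With one input, the unit input weight is only a normalization. By standard theory [13], the equations
$$K=\frac{b^\top PA}{1+b^\top Pb},\qquad Q=P-A^\top PA+(1+b^\top Pb)K^\top K \tag{2}$$
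have a unique solution with $P\succeq0$, and this $K$ is optimal and stabilizing. We call a gain *optimal* if it arises in this way from some $Q\succ0$.

### B. Learner data and fitting problem

**Assumption 1.** The learner knows $A$, $b$ and finitely many pairs $(x_i,u_i)$, all rational. It does not know $Q$.

**Definition 1. Constrained policy fitting.** The learner seeks to minimize
$$\mathcal L(K)=\sum_i(u_i+Kx_i)^2 \tag{3}$$
over optimal gains (Kalman constraint) or over stabilizing gains (stability constraint). $\square$

**Remark 1.** The constraint in [7] also allows singular $Q\succeq0$. When $A$ is Schur, every gain obtained from (2) with $P,Q\succeq0$ is still stabilizing. Indeed, $P=Q+K^\top K+F^\top PF$ for $F=A-bK$. Thus $Fx=\lambda x$ with $|\lambda|\ge1$ forces $Kx=0$, and then $Ax=\lambda x$. Theorem 3 therefore applies to that version as well.

## III. Reduction Framework

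In this section, we turn a Boolean formula into a plant and a set of demonstrations.

### A. Optimality test

Let
$$a(z)=\det(zI-A),\qquad \psi_K(z)=\det(zI-A+bK),\qquad D(z)=\operatorname{adj}(zI-A)\,b.$$
Then $\psi_K=a+KD$. By controllability, the entries of $D$ form a basis of the polynomials of degree less than $n$. Hence $K\mapsto\psi_K$ is an affine bijection onto the monic real polynomials of degree $n$. We use the following form of Kalman's criterion [1].

**Lemma 1.** Let $K$ be stabilizing. Suppose that $\gamma,\beta>0$ satisfy $\gamma\psi_K(0)=a(0)$ and
$$\Delta:=\gamma|\psi_K|^2-|a|^2-\beta\|D\|^2\ge0\quad\text{on }|z|=1.$$
Then $\Delta=|c^\top D|^2$ for a real vector $c$, and $K$ is optimal for $Q=\beta I+cc^\top$.

The same holds in continuous time with the imaginary axis in place of the circle, $\gamma=1$, and no condition at $0$.

**Proof:** The condition at $0$ cancels the terms $z^{\pm n}$. So $\Delta$ is a nonnegative trigonometric polynomial with real coefficients and degree at most $n-1$. The Fejér–Riesz theorem gives $c$.

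Let $(P,K')$ solve (2) for this $Q$. Multiply the second equation of (2) by $D^*$ on the left and $D$ on the right, and use $zD=AD+ab$. On the circle, this gives
$$(1+b^\top Pb)|\psi_{K'}|^2=|a|^2+D^*QD=\gamma|\psi_K|^2.$$
The ratio $\psi_K/\psi_{K'}$ has no zeros or poles in $|z|\ge1$, has constant modulus on the circle, and equals $1$ at infinity. It is therefore identically $1$, and $K=K'$.

In continuous time, $\Delta(\mathrm i\omega)$ is an even nonnegative polynomial of degree at most $2n-2$, and it factors in the same way. The return difference identity $|\psi_{K'}|^2=|a|^2+D^*QD$ [13] and uniqueness of the monic Hurwitz factor give $K=K'$. $\square$

### B. Plant and local polynomials

Let $m$ be large, and put $n=5m$, $\delta=m^{-40}$ and $r=1-\delta$. The state has coordinates $x_{l,q}$ for $1\le l\le5$ and $0\le q<m$. With $x_{0,0}$ standing for $u$, the plant is
$$x_{l,q}^+=x_{l,q+1}\quad(q<m-1),\qquad x_{l,m-1}^+=r\,x_{l,0}+\delta\,x_{l-1,0}. \tag{4}$$
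We have $\|A\|\le1$, $\|b\|=\delta$ and $a(z)=(z^m-r)^5$, so $A$ is Schur. Define
$$v=\frac{z^m-r}{\delta},\qquad w=v-1=\frac{z^m-1}{\delta}.$$
The entries of $G=(zI-A)^{-1}b=D/a$ are $z^qv^{-l}$. They are linearly independent, so the plant is controllable.

Identify a gain $K=(k_{l,q})$ with the five polynomials $k_l(z)=\sum_qk_{l,q}z^q$. Then
$$f:=\frac{\psi_K}{a}=1+\sum_{l=1}^5k_l(z)v^{-l},\qquad \delta^{-5}\psi_K=v^5+\sum_{l=1}^5k_l(z)v^{5-l}. \tag{5}$$
Let $\zeta=e^{2\pi\mathrm i/m}$. For $j\in\mathbb Z_m$, define the *local polynomial*
$$p_j^K(w)=(w+1)^5+\sum_{l=1}^5k_l(\zeta^j)(w+1)^{5-l}.$$
We measure polynomials in $w$ by the Euclidean norm of their coefficients in powers of $w+1$. Parseval's identity gives
$$\frac1m\sum_{j}\|p_j^K-p_j^{K'}\|^2=\|K-K'\|^2. \tag{6}$$

Every $z$ with $\delta|w|\le1/4$ equals $z_j(w):=\zeta^j(1+\delta w)^{1/m}$ for exactly one $j$, where the principal branch is used. We call $j$ the *index* of $z$. For $0\le q<m$,
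$$z_j(w)^q=\zeta^{jq}+O(\delta|w|). \tag{7}$$
Consequently, if $\|k_l\|_1=O(m^{11})$ for all $l$, then
$$\delta^{-5}\psi_K(z_j(w))-p_j^K(w)=O(m^{11}\cdot\delta m^4\cdot m^{16})=O(m^{-9})\quad\text{for }|w|\le m^4. \tag{8}$$
Thus a gain of moderate size splits the closed loop into $m$ nearly independent quintics.

### C. A quintic with forbidden parameter values

The next inequality says that two power sums control a set of points confined to a half-plane. A local version of this idea appears in the analysis of multiple roots in [14].

**Lemma 2.** If $\operatorname{Re}s_i\le1$ for $i=1,\dots,d$, then
$$\sum_i|s_i|^2\le2\Big(2d+\Big|\sum_is_i\Big|\Big)^2+\Big|\sum_is_i^2\Big|.$$

**Proof:** Sum the identity $|s|^2=2(\operatorname{Re}s)^2-\operatorname{Re}(s^2)$. Then use $\sum_i(\operatorname{Re}s_i)^2\le(\sum_i|\operatorname{Re}s_i|)^2$ and $|\operatorname{Re}s_i|\le2-\operatorname{Re}s_i$. $\square$

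As in [9], a discrete choice will be encoded by a quadratic stability condition. Define
$$g_y(w)=w^4+w^3+(10y+4)w^2+(5y+2)w+40y+1,$$
$$W_{\alpha,y}(w)=(w+1)^5+\alpha g_y(w),\qquad \mathcal F=(-\infty,-\tfrac14]\cup[\tfrac14,\tfrac12].$$

**Lemma 3.** There is an absolute constant $\alpha_0\ge1$ with the following properties.

i). $W_{\alpha,y}$ is Hurwitz for $\alpha\ge\alpha_0$ and $y\in\{0,1,2\}$.

ii). For each $\alpha_1\ge\alpha_0$ there is $\nu>0$ such that the following holds. If $\alpha\in[\alpha_0,\alpha_1]$ and $y\in\mathcal F$, then every monic complex quintic within distance $\nu$ of $W_{\alpha,y}$ has a root with real part at least $\nu$.

**Proof:** For $y\ge0$, the coefficients of $g_y$ are positive. By the Routh–Hurwitz criterion, $g_y$ is then Hurwitz exactly when
$$(10y+4)(5y+2)-(5y+2)^2-(40y+1)=(5y-1)(5y-3)$$
is positive. This holds for $y=0,1,2$. For $y\in[\frac14,\frac12]$ the expression is negative. Then $g_y$ is not a limit of monic Hurwitz quartics, so it has a root with positive real part.

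As $\alpha\to\infty$, four roots of $W_{\alpha,y}$ tend to those of $g_y$, uniformly for $y\in[0,2]$. The fifth is $-\alpha+O(1)$, because the roots sum to $-5-\alpha$. For large $\alpha_0$, this proves i). By compactness, it also gives a root with positive real part for all $\alpha\ge\alpha_0$ and $y\in[\frac14,\frac12]$. For $y\le-\frac14$ we have $W_{\alpha,y}(0)\le1-9\alpha<0$, so there is a positive real root.

Suppose that ii) fails. Then there are monic quintics $V_i$, within $1/i$ of $W_{\alpha^{(i)},y^{(i)}}$ for admissible parameters, whose roots all have real part below $1/i$. The coefficients of $w^4$ and $w^3$ in $W_{\alpha,y}$ do not depend on $y$. So the first two power sums of the roots of $V_i$ are bounded. By Lemma 2 the roots are bounded, and hence so is $y^{(i)}$.

A subsequence of $V_i$ therefore converges to some $W_{\alpha,y}$ with $\alpha\ge\alpha_0$, $y\in\mathcal F$ and no root in the open right half-plane. We have just shown that this is impossible. $\square$

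### D. Rules for constructing the demonstrations

We reduce from the following consequence of Håstad's theorem [15]. Given a formula with $M$ clauses of three literals each, it is NP-hard to distinguish the case that it is satisfiable from the case that every assignment violates at least $M/10$ clauses. By repeating the formula, we may assume that $M$ exceeds any fixed constant.

Fix $\varepsilon\in(0,1)$ and choose constants in the following order.

- Take an integer $\Gamma\ge\max\{4\alpha_0/\varepsilon,\Gamma_0\}$, where the absolute constant $\Gamma_0$ is specified in the proof of Theorem 1.
- Take $\nu$ from Lemma 3 with $\alpha_1=2\Gamma$.
- Take an integer $\Lambda\ge\max\{4/\varepsilon,20/\nu\}$.

**Algorithm 1.** Construction of a policy fitting instance.

**Step 1:** Set $m=8M+1$ and take the plant (4).

**Step 2: (Clause encoding)** Give each Boolean variable a real variable $\xi_h$. Its positive and negative literals have values $\xi_h$ and $1-\xi_h$. For each clause with literal values $\ell_1,\ell_2,\ell_3$, list the four affine functions
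$$\ell_1,\quad\ell_2,\quad\ell_3,\quad\ell_1+\ell_2+\ell_3-1.$$
Call the resulting list $y_1(\xi),\dots,y_{4M}(\xi)$. Put $y_0=0$ and $y_{-j}=y_j$.

**Step 3: (Gain family)** Compute rationals $\phi_{qj}$ within $\delta$ of $\frac2m\cos\frac{2\pi qj}m$, and let
$$Y_\xi(z)=\sum_{q=0}^{m-1}\sum_{j=1}^{4M}\phi_{qj}\,y_j(\xi)\,z^q.$$
Define the gain $K(\xi)$ by the following identity, in which $z$ and $v$ are independent variables:
$$\sum_{l=1}^5k_l(z)v^{5-l}=\Gamma\,g_{Y_\xi(z)}(v-1). \tag{9}$$

**Step 4: (Demonstrations)** Let $\mathcal V$ be the linear span of all $K(\xi)$, and let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. With $e$ denoting coordinate vectors, output
$$(x_0,u_0)=(e_{1,0}/\Gamma,\,-1),\qquad (x_i,u_i)=(\Lambda\Pi e_i,\,0),\quad i=1,\dots,n.$$

The map $\xi\mapsto K(\xi)$ is rational and affine, so Algorithm 1 runs in polynomial time. In (9), $k_1=\Gamma$, and $k_2$ is also a constant independent of $\xi$. Hence
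$$\mathcal L(K)=(Kx_0-1)^2+\Lambda^2\|K\Pi\|^2,\qquad \mathcal L(K(\xi))=0,\qquad \mathcal L(0)=1. \tag{10}$$
Fourier inversion and (9) give
$$|Y_\xi(\zeta^j)-y_j(\xi)|\le\delta m^2\max_{i}|y_i(\xi)|,\qquad p_j^{K(\xi)}=W_{\Gamma,\,Y_\xi(\zeta^j)}. \tag{11}$$
For Boolean $\xi$ we have $|y_j|\le2$. The coefficient vector of $Y_\xi$ then has norm at most $3$, and $\|K(\xi)\|=O(1)$.

## IV. Analysis of Algorithm 1

We first show that a satisfying assignment gives an optimal expert. We then show that a stabilizing gain with nontrivial fit gives an almost satisfying assignment.

### A. Optimality analysis

The proof uses the classical principle that high gain around stable zeros produces an optimal regulator; see [16].

**Theorem 1.** Let $\xi$ be a satisfying Boolean assignment. Then $K=K(\xi)$ is optimal for a weight $Q$ with $I/n\preceq Q\preceq O(1)I$. Its value matrix satisfies $\|P\|=O(n^{41})$.

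**Proof: i). Stability.** All $y_j$ lie in $\{0,1,2\}$. By Lemma 3, some fixed closed disc in the open left half-plane contains the roots of $W_{\Gamma,0}$, $W_{\Gamma,1}$ and $W_{\Gamma,2}$ in its interior. By (8), (11) and Rouché's theorem, $\psi_K(z_j(w))$ has five zeros in this disc for each $j$. For large $m$, we have $|1+\delta w|<1$ throughout the disc. This accounts for all $5m$ roots of $\psi_K$, so $K$ is stabilizing.

**ii). Frequency inequality.** By (5) and (9), $f=1+\Gamma H$, where $H(z)=g_{Y_\xi(z)}(w)/v^5$. On the unit circle, $1\le|v|\le2/\delta$. Since $y$ enters $g_y$ only through terms of degree at most two,
$$H=v^{-1}+O(|v|^{-2})+O(|Y_\xi(z)|\,|v|^{-3}) \tag{12}$$
whenever $|v|\ge1$, with absolute constants. We claim that there are absolute $c_1,c_2>0$ such that
$$|H|\ge c_1|v|^{-1},\qquad |H-v^{-1}|\le c_2|v|^{-2}\qquad\text{on }|z|=1. \tag{13}$$

If $|v|\ge m^2$, both bounds follow from (12) and $|Y_\xi(z)|\le3\sqrt m$.

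If $|v|<m^2$, then $z=z_j(w)$ for some $j$, and (7) and (11) give $Y_\xi(z)=y_j+o(1)$. The second bound again follows from (12). Moreover,
$$vH=\frac{g_{y_j}(w)}{(w+1)^4}+o(1),\qquad \operatorname{Re}w=-\frac{\delta|w|^2}{2}=o(1).$$
For $y=0,1,2$, the function $g_y(w)/(w+1)^4$ is bounded away from zero in a strip around the imaginary axis. This proves the first bound.

On the unit circle, the equation $|r+\delta v|=1$ gives
$$2\operatorname{Re}\frac1v=\frac{1+r}{r|v|^2}-\frac\delta r.$$
At $z=0$ we have $v=-r/\delta$, so (12) gives $H(0)=-\delta/r+O(\delta^2)$. The two terms $-\delta/r$ cancel in $2\operatorname{Re}H-H(0)$. Using (13) and $\delta^2\le4|v|^{-2}$, we obtain
$$|2\operatorname{Re}H-H(0)|\le c_3|v|^{-2}$$
on the circle, with $c_3$ absolute.

Choose $\Gamma_0$ so that $c_1^2\Gamma^2-c_3\Gamma\ge1$ for all $\Gamma\ge\Gamma_0$. Since
$$|f|^2-f(0)=\Gamma\big(2\operatorname{Re}H-H(0)\big)+\Gamma^2|H|^2,$$
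we conclude, for large $m$, that
$$|v|^{-2}\le|f|^2-f(0)\le O(|v|^{-2}),\qquad \tfrac12<f(0)<1. \tag{14}$$

**iii). Cost function weight.** On the circle, $\|G\|^2\le n|v|^{-2}$. By (14), Lemma 1 applies with $\gamma=1/f(0)$ and $\beta=1/n$. It yields $Q=I/n+cc^\top$ with $|c^\top G|^2=O(|v|^{-2})$.

To bound $c$, average this inequality over the circle. The mean of $|v|^{-2}$ is $\delta^2/(1-r^2)\le\delta$. The functions $z^q\sum_lc_{l,q}v^{-l}$ are orthogonal for different $q$, because their Fourier supports lie in different classes modulo $m$.

The arcs on which $z^m=e^{\mathrm i\delta\theta}$ with $|\theta|\le1$ have total normalized measure $\delta/\pi$. On them, $v=1+\mathrm i\theta+O(\delta)$. The five functions $(1+\mathrm i\theta)^{-l}$ have a positive definite Gram matrix on $[-1,1]$. So the mean of $|c^\top G|^2$ is at least an absolute constant times $\delta\|c\|^2$. Therefore $\|c\|=O(1)$.

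Finally, $A^m=(rI_5+\delta S)\otimes I_m$, where $S$ is the nilpotent shift of order five. Comparing with the zero policy and using $\|A\|\le1$,
$$\|P\|\le\|Q\|\,m\sum_{s\ge0}\|A^{ms}\|\le\|Q\|\,m\sum_{l=0}^4\sum_{s\ge l}\binom sl\delta^lr^{s-l}=\frac{5m\|Q\|}{\delta}.\qquad\square$$

### B. Stability analysis

The demonstrations do not bound the gain, so (8) cannot be applied directly to the learner's output. The next lemma shows that stability supplies the missing bound.

**Lemma 4.** Let $K$ stabilize (4), and suppose that $\|k_1\|_1,\|k_2\|_1\le m$. Then, for large $m$, every entry of $K$ is $O(m^{10})$, and every root of every $p_j^K$ has real part less than $1/m$.

**Proof: i). The closed-loop poles are close to roots of unity.** Let $\psi^\circ$ be obtained from $\psi_K$ by setting $k_3=k_4=k_5=0$. By (5), $\deg(\psi_K-\psi^\circ)\le n-2m-1$. By Newton's identities, the roots of the two polynomials have the same power sums up to order $2m$. The sums of $v$ and of $v^2$ over their roots therefore agree.

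A root of $\psi^\circ$ with $|v|\ge1$ satisfies $v^2+k_1(z)v+k_2(z)=0$. For $l=1,2$,
$$|k_l(z)|\le m\max\{1,|z|^m\}\le m(1+\delta|v|).$$
Hence $|v|\le2m(1+\delta|v|)$, which gives $|v|\le4m$. The roots $\lambda$ of $\psi_K$ thus satisfy
$$\Big|\sum_\lambda v(\lambda)\Big|\le20m^2,\qquad\Big|\sum_\lambda v(\lambda)^2\Big|\le80m^3.$$
Stability gives $\operatorname{Re}v(\lambda)<1$. By Lemma 2, $|v(\lambda)|=O(m^2)$ for every root. In particular, every root has an index $j(\lambda)$.

**ii). Each index occurs five times.** Let $n_j$ count the roots of index $j$, with multiplicity. Let $d_i$ be the coefficient of $z^{n-i}$ in $\psi_K$, and let $s_q=\sum_\lambda\lambda^q$. For $1\le i<m$ we have $d_i=\delta k_{1,m-i}$. Also $|s_q|\le n$ by stability. For $1\le q<m$, Newton's identity gives
$$|s_q|=|d_1s_{q-1}+\dots+d_{q-1}s_1+qd_q|\le n\delta m.$$
By (7) and part i), it follows that $\sum_jn_j\zeta^{jq}=O(\delta m^3)$ for these $q$. Since $\sum_jn_j=5m$, Fourier inversion gives $n_j=5+O(\delta m^3)$. As $n_j$ is an integer, $n_j=5$.

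**iii). The gain is bounded.** The open-loop poles are $o_j=r^{1/m}\zeta^j$, each of multiplicity five. By part ii),
$$|f(z)|=\prod_\lambda\frac{|z-\lambda|}{|z-o_{j(\lambda)}|}\le\prod_\lambda\Big(1+\frac{|\lambda-o_{j(\lambda)}|}{|z-o_{j(\lambda)}|}\Big).$$
A point of index $j$ equals $o_j(1+\delta v/r)^{1/m}$. Its distance from $o_j$ is therefore within absolute constant factors of $\delta|v|/m$.

Take any $z$ with $|v(z)|=1$. The five roots with the same index as $z$ contribute factors $O(m^2)$. For every other root, the denominator is at least $1/m$ and the factor is $1+O(\delta m^2)$. Hence $|f(z)|=O(m^{10})$.

Now fix $v$ with $|v|=1$. Average $z^{-q}(f(z)-1)$ over the $m$ solutions of $z^m=r+\delta v$, at which $|z^{-q}|\le2$. By (5), the average is $\sum_lk_{l,q}v^{-l}$, so this sum is $O(m^{10})$. Multiplying by $v^l$ and averaging over $|v|=1$ gives $k_{l,q}=O(m^{10})$.

**iv). The local polynomials are nearly stable.** Estimate (8) now applies. The roots of $p_j^K$ satisfy
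$$|w+1|\le2\max_l|k_l(\zeta^j)|^{1/l}=O(m^{11/3}).$$
Suppose that a root $w_0$ has real part at least $1/m$. Divide $(0,1/m)$ into six equal open intervals. One of them contains none of the five distances from $w_0$ to the roots of $p_j^K$. Let $\rho$ be its midpoint.

On the circle $|w-w_0|=\rho$ we have $|p_j^K(w)|\ge(12m)^{-5}$, which exceeds the error in (8). By Rouché's theorem, $\psi_K(z_j(w))=0$ for some $w$ with $\operatorname{Re}w>0$. Then $|z_j(w)|^m=|1+\delta w|>1$, contradicting stability. $\square$

**Theorem 2.** If every assignment violates at least $M/10$ clauses, then every stabilizing gain satisfies $\mathcal L(K)>1-\varepsilon$.

**Proof:** Suppose that $K$ is stabilizing and $\mathcal L(K)\le1-\varepsilon$. Let $K'=K(I-\Pi)\in\mathcal V$ and $\tau=K'x_0$. By (10),
$$\|K-K'\|\le1/\Lambda,\qquad|Kx_0-1|\le1-\varepsilon/2.$$
Hence $\tau\in[\varepsilon/4,2]$. The gains $K(\xi)$ form an affine set on which $K(\xi)x_0=1$. So $K'=\tau K(\xi)$ for some real vector $\xi$.

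The first two polynomials of $K'$ are bounded constants. Thus $\|k_1\|_1$ and $\|k_2\|_1$ are $O(\sqrt m)$ for $K$, and Lemma 4 applies.

In particular, $\|K'\|\le\|K\|=O(m^{21/2})$. By (6) and (9), $Y_\xi(\zeta^j)=O(m^{11})$ for all $j$. Then (11) gives $\max_j|y_j(\xi)|=O(m^{11})$, so the error in (11) is $o(1)$. We obtain, uniformly in $j$,
$$p_j^{K'}=W_{\tau\Gamma,\,y_j(\xi)}+o(1),\qquad\tau\Gamma\in[\alpha_0,2\Gamma].$$
By Lemma 4, for large $m$ no root of $p_j^K$ has real part $\nu$ or more. Lemma 3 therefore implies
$$y_j(\xi)\in\mathcal F\quad\Longrightarrow\quad\|p_j^K-p_j^{K'}\|\ge\nu/2. \tag{15}$$

Declare variable $h$ true when $\xi_h>1/2$. In a violated clause, all three literal values are at most $1/2$. Either one of them lies in $[\frac14,\frac12]$, or all are below $\frac14$ and $\ell_1+\ell_2+\ell_3-1<-\frac14$. In both cases the clause contributes an index $j$ with $y_j(\xi)\in\mathcal F$.

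There are at least $M/10\ge m/90$ such indices. By (6) and (15), $\Lambda^{-2}\ge\nu^2/360$. This contradicts $\Lambda\ge20/\nu$. $\square$

### C. Hardness of policy fitting

**Theorem 3.** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Consider controllable single-input instances with
$$A\text{ Schur},\qquad\|A\|,\|b\|\le1,\qquad\sum_ix_ix_i^\top\preceq CI,\qquad\sum_iu_i^2=1.$$
It is NP-hard to distinguish the following two cases.

i). Some $Q$ with $I/n\preceq Q\preceq CI$ has an optimal gain $K$ with $\|K\|\le C$ and $\mathcal L(K)=0$.

ii). Every stabilizing gain has $\mathcal L(K)>1-\varepsilon$.

**Proof:** Apply Algorithm 1, for which $\sum_ix_ix_i^\top=x_0x_0^\top+\Lambda^2\Pi$. Satisfiable formulas give case i) by (10) and Theorem 1. The other formulas give case ii) by Theorem 2. $\square$

**Remark 2.** The zero gain is stabilizing and has loss $1$, so the gap is the largest possible. Stability and loss of a rational gain can be checked in polynomial time. Hence, unless P = NP, no polynomial-time algorithm finds a stabilizing gain of loss at most $1-\varepsilon$ in case i). In particular, neither problem of Definition 1 can be approximated within any factor. Hardness also survives a ridge penalty $\lambda\|K\|^2$ with $\lambda C^2<1-\varepsilon$.

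The plant (4) provides the dimension-free bounds. For exact fitting, any plant will do.

**Corollary 1.** Fix a sequence of rational controllable single-input plants, one in each dimension, computable in time polynomial in the dimension. Time may be discrete or continuous. On these plants, it is NP-hard to distinguish data reproduced exactly by an optimal gain from data reproduced exactly by no stabilizing gain.

**Proof:** Since $K\mapsto\psi_K$ is an affine bijection, every rational affine family of monic polynomials describes the exact fits to some efficiently computable data set. It suffices to construct a suitable family.

Let $\Psi=\{\psi_{K(\xi)}\}$ be the family from Algorithm 1. In the case of Theorem 2, it has no Schur member. In the satisfiable case, (14) shows that it has a Schur member $\psi$ with $-1<\psi(0)<0$ and $|\psi|\ge\delta^5/2$ on the unit circle. Take the given plant of dimension $n+1$, with characteristic polynomial $\bar a$.

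*Discrete time.* Use the family $(z-\eta)\Psi$ with $|\eta|\le1/2$. It has a Schur member only if $\Psi$ does. If $\bar a(0)=0$, take $\eta=0$; Lemma 1 then applies for large $\gamma$. Otherwise, give $\eta$ the sign of $\bar a(0)$. The value of $\gamma$ required by Lemma 1 is
$$\gamma=\frac{\bar a(0)}{\eta|\psi(0)|}\ge\Big|\frac{\bar a(0)}\eta\Big|.$$
A small $\eta$ of polynomial bit length ensures $\gamma\delta^{10}/16>\|\bar a\|_1^2$. Lemma 1 then applies to $(z-\eta)\psi$ with small $\beta$.

*Continuous time.* Transform each member of $\Psi$ by $\psi\mapsto(s-1)^n\psi\big(\frac{s+1}{s-1}\big)$. Let $\tilde\Psi$ consist of the monic polynomials of degree $n$ in the linear span of the transforms. A Hurwitz member of $\tilde\Psi$ is nonzero at $s=1$. It is therefore a nonzero multiple of the transform of a member of $\Psi$, and that member is Schur.

In the satisfiable case, $\tilde\Psi$ has a Hurwitz member $\chi$ with coefficients of size $2^{O(n)}$ and
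$$|\chi(\mathrm i\omega)|\ge2^{-n-1}\delta^5(1+\omega^2)^{n/2}.$$
Use the family $(s+\eta)\tilde\Psi$. On the imaginary axis,
$$|(\mathrm i\omega+\eta)\chi|^2-|\bar a|^2=\eta^2|\chi|^2+\big(\omega^2|\chi|^2-|\bar a|^2\big).$$
The last bracket has degree at most $2n$ and coefficients of size $2^{\operatorname{poly}(n)}$. A large $\eta>0$ of polynomial bit length makes the whole expression at least $(1+\omega^2)^n$. Lemma 1 again applies with small $\beta$. $\square$

**Remark 3.** For a delay line, Corollary 1 says that fitting a stable autoregression to given windows of a signal is NP-hard. Also, writing $K(\xi)=K(0)+\xi^\top L$ turns the search for a stabilizing exact fit into single-input static output feedback for $(A-bK(0),b,L)$. That problem is thus NP-hard without the gain bounds used in [9]. We claim no priority for this by-product.

## V. Learning from Random Demonstrations

The states produced by Algorithm 1 do not span $\mathbb R^n$. We now allow full-rank random data and quantify how much excitation an efficient learner needs.

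### A. Sample requirement of efficient learners

**Assumption 2.** The learner receives $N$ independent pairs with $x\sim\mathcal N(0,\Sigma)$ and $u=-K_Ex+\sigma e$, where $e\sim\mathcal N(0,1)$ is independent of $x$. It knows $A,b,\Sigma,\sigma$ and reads the samples to polynomially many bits.

The risk of a gain is $\mathcal R(K)=(K-K_E)\Sigma(K-K_E)^\top$. Let $\mathcal P(C,\mu)$ be the class of problems in which $A$ is Schur, $\|A\|,\|b\|\le1$, and the expert triple $(Q_E,P_E,K_E)$ satisfies (2) with
$$I/n\preceq Q_E\preceq CI,\quad 0\preceq P_E\preceq Cn^{41}I,\quad\|K_E\|\le C,\quad\mu I\preceq\Sigma\preceq CI,\quad\mathcal R(0)\ge1.$$
A learner *succeeds* on this class if, on every problem in it, with probability at least $2/3$ it returns a stabilizing $K$ with $\mathcal R(K)\le(1-\varepsilon)\mathcal R(0)$.

The next proof follows the standard passage from consistency to proper learning [17].

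**Theorem 4.** Suppose that NP $\ne$ RP. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold.

i). No polynomial-time learner succeeds on $\mathcal P(C,0)$, even with $\sigma=0$.

ii). Let $\sigma=1$ and $\mu=n^{-p}$ for any fixed integer $p\ge1$. No polynomial-time learner succeeds on $\mathcal P(C,\mu)$ for all large $n$ with $N\le1/(36C^2\mu)$ samples.

**Proof:** Run Algorithm 1 with $\varepsilon/2$ in place of $\varepsilon$. Put $\Sigma_0=\sum_ix_ix_i^\top$ and $\Sigma=\Sigma_0+\mu I$, with $\mu=0$ in case i). Generate samples using the known gain $K(0)$ in place of the expert, and run the learner for its allotted time. Accept if it returns a stabilizing $K$ with $\mathcal L(K)\le1-\varepsilon/2$. In the case of Theorem 2, we never accept.

Suppose that the formula is satisfiable, and let $K_E$ be given by Theorem 1. For large enough $C$, the problem with this expert lies in $\mathcal P(C,\mu)$, and $\|K(0)\|\le C$. Both gains fit the constructed data, so $(K_E-K(0))\Sigma_0=0$.

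In case i), the simulated and true samples therefore have the same law. In case ii), their Kullback–Leibler divergence is
$$\tfrac12N\mu\|K_E-K(0)\|^2\le2N\mu C^2.$$
By Pinsker's inequality, their total variation distance is at most $1/6$. Simulating rounded Gaussians with random bits adds $o(1)$.

So, with probability at least $1/2-o(1)$, the learner returns a stabilizing gain with
$$\mathcal L(K)\le\mathcal R(K)\le(1-\varepsilon)(1+\mu C^2)\le1-\varepsilon/2.$$
This decides an NP-hard problem with one-sided error, which gives NP = RP. $\square$

### B. Learning algorithm and its analysis

With enough samples, a cost can be found by convex programming. Step 2 below relaxes the IOC inequalities of [2]. Step 3 and the square completion (17) are discrete-time forms of the weight construction and of the identity in [5, Theorem 1].

**Algorithm 2.** Convex IRL algorithm with tolerance $\eta\in(0,1)$.

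**Step 1: (Gain estimation)** Compute the least squares gain $\hat K$, and put $\hat F=A-b\hat K$.

**Step 2: (Value matrix search)** Find a symmetric $P$ with
$$0\preceq P\preceq2Cn^{41}I,\qquad P-\hat F^\top P\hat F-\hat K^\top\hat K\succeq\frac I{2n},\qquad\|\hat K-b^\top P\hat F\|\le\eta. \tag{16}$$

**Step 3: (Cost recovery)** Return $K$ and $Q$ defined from $P$ by (2).

**Theorem 5.** Fix $C\ge1$, let $\sigma=1$, and let $\varepsilon'\in(0,1)$. On $\mathcal P(C,\mu)$, an optimal gain with $\mathcal R(K)\le\varepsilon'$ can be found with probability at least $2/3$ in either of the following ways.

i). By Kalman-constrained least squares, from $O(n/\varepsilon')$ samples, for every $\mu\ge0$.

ii). By Algorithm 2, from $\operatorname{poly}(n)/(\mu\varepsilon')$ samples and in time polynomial in its input, for $\mu>0$.

**Proof: i).** Let $\hat\Sigma$ be the empirical second-moment matrix of the states, and write $\|K\|^2_{\hat\Sigma}=K\hat\Sigma K^\top$. The mean empirical loss equals $\|K-\hat K\|_{\hat\Sigma}^2$ plus a constant. Choose an optimal gain $K$ whose mean loss is within $n/N$ of the infimum over optimal gains. Then
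$$\|K-\hat K\|^2_{\hat\Sigma}\le\|K_E-\hat K\|^2_{\hat\Sigma}+n/N.$$
The first term on the right has expectation at most $n/N$, so it is at most $10n/N$ with probability at least $0.9$. When $N$ exceeds a constant multiple of $n$, we also have $\hat\Sigma\succeq\Sigma/2$ with probability at least $0.9$ [18]. On both events, the triangle inequality gives $\mathcal R(K)=O(n/N)$.

**ii).** Let $P$ satisfy (16), and put $s=1+b^\top Pb\ge1$. Expanding (2) gives
$$Q=P-\hat F^\top P\hat F-\hat K^\top\hat K+s(\hat K-K)^\top(\hat K-K),\qquad\hat K-b^\top P\hat F=s(\hat K-K). \tag{17}$$
Hence $Q\succ0$, the gain $K$ is optimal for $Q$, and $\|K-\hat K\|\le\eta$.

It remains to check feasibility. We have $I/n\preceq P_E\preceq Cn^{41}I$. At $(P,\hat K)=(P_E,K_E)$, the last two expressions in (16) equal $Q_E$ and $0$. They are $\operatorname{poly}(n)$-Lipschitz near this point. So there is $\rho=\eta/\operatorname{poly}(n)\le\eta$ such that, whenever $\|\hat K-K_E\|\le\rho$, the ball of radius $\rho$ around $P_E$ is feasible. The ellipsoid method then finds a feasible point in polynomial time [19].

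For Gaussian least squares,
$$\mathbb E\|\hat K-K_E\|^2=\frac{\operatorname{tr}\Sigma^{-1}}{N-n-1}\le\frac n{\mu(N-n-1)}.$$
Thus $N\ge n+1+4n/(\mu\rho^2)$ gives $\|\hat K-K_E\|\le\rho$ with probability at least $3/4$. On this event $\mathcal R(K)\le4C\eta^2$. Take $\eta^2=\varepsilon'/(4C)$. $\square$

**Remark 4.** For $\mu=n^{-p}$, unrestricted learners need $O(n)$ samples, whereas polynomial-time learners need between $\Omega(n^p)$ and $n^{p+O(1)}$. The constant in the last exponent does not depend on $p$. The linear dependence on $1/\mu$ is therefore sharp. We have not optimized the accompanying power of $n$.

## VI. Conclusion

This paper shows that policy fitting under a Kalman or stability constraint is NP-hard, even for one input and noiseless data from an optimal expert. Unless P = NP, no efficient method can guarantee a fixed fractional improvement over applying no control. With noisy data, efficient learners need a number of samples inversely proportional to the weakest excitation, unless NP = RP. The hard instances consist of separate state–action pairs and have closed-loop poles within $1/\operatorname{poly}(n)$ of the unit circle. The results do not cover complete expert trajectories or a constant closed-loop decay rate.
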